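# A Fourth-Power Law for Escaping Saddle Points with Asynchronous Coordinate Gradient Descent on Fixed Schedules

Claude

*Autonomous unpublished manuscript*

## Abstract

Perturbed gradient descent escapes saddle points at a cost that is polylogarithmic in the dimension. Bornstein, Liu, Li and Huang (2022) asked whether this survives when workers update coordinate blocks asynchronously, and how the cost depends on the delay bound $\tau$. We answer both questions for asynchronous coordinate gradient descent (ACGD) with a constant step size $\eta$ and a schedule fixed in advance.

Let the objective have an $L$-Lipschitz gradient, a Lipschitz Hessian with at most $k$ negative eigenvalues, and initial gap $\Delta_f$. For $\eta\le 1/(4L(\tau+1))$ and small $\epsilon$, perturbed ACGD finds an $\epsilon$-second-order stationary point with high probability in $\tilde O(\tau^4k^4\Delta_f/(\eta\epsilon^2))$ iterations. We prove a lower bound that matches this up to logarithms, in dimension at most $3k$. It holds when $\tau$ exceeds a constant multiple of $\log k$, and the accuracy and perturbations, suitably normalized, are polynomially small in $1/(k\tau)$. The worst-case cost in this regime is therefore quartic in both delay and dimension. The previously claimed polylogarithmic guarantee is false.

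We also give a repair. Under the assumptions of the upper bound, a negative-curvature search with a randomly chosen weight decay needs only $\tilde O(\tau\Delta_f/(\eta\epsilon^2))$ iterations.

## 1 Introduction

A small random perturbation lets gradient descent find second-order stationary points almost as quickly as first-order ones (Jin et al., 2017). The overhead is polylogarithmic in the dimension, which is what makes the result relevant to large models.

Large problems are also split across workers that do not wait for each other. Bornstein et al. (2022) studied saddle escape in this setting. Each worker owns a block of coordinates and updates it with a constant step size, using information at most $\tau$ iterations old. They stated a rate that is polylogarithmic in the dimension and sublinear in $\tau$, and concluded that asynchrony wins when delays are large.

The synchronous analysis follows one eigenvector of the Hessian, which is amplified at every step. Block updates do not commute, so an asynchronous run need not preserve any direction. We show that this is a real obstruction. Workers whose speeds fluctuate can rotate a growing direction into a nearly flat one and put a fresh direction in its place. They cannot prevent the growth of *volume*. The escape rate that one can guarantee is therefore set by the mean of the negative eigenvalues, which can be smaller in magnitude than the extreme one by a factor of order the dimension.

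**Summary of Contributions.** Throughout, the gradient and Hessian are Lipschitz, the step size is constant, and the schedule does not depend on the algorithm's random draws. The upper bounds assume $\eta\le1/(4L(\tau+1))$.

**(1)** We prove that ACGD escapes at the rate of the mean negative curvature (Theorem 6). For small $\epsilon$ this gives the complexity $\tilde O(\tau^4k^4\Delta_f/(\eta\epsilon^2))$, where $k$ bounds the number of negative eigenvalues (Theorem 3).

**(2)** We prove that this is tight, up to logarithms, in $\tau,k,\Delta_f,\eta$ and $\epsilon$ simultaneously (Theorem 4). The lower bound needs $\tau\ge C\log k$ and polynomially small accuracy and perturbations. It covers every rule for choosing such perturbations.

**(3)** We construct a strict-saddle function and a schedule on which the algorithm of Bornstein et al., with its stated parameters, returns a strict saddle with probability one (Corollary 8).

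**(4)** We remove the factor $\tau^3k^4$ by searching for negative curvature with a random weight decay (Theorem 5). No worker needs to measure its speed or its delays.

## 2 Related Work

**Saddle Escape by First-Order Algorithms.** Ge et al. (2015) obtained rates polynomial in the dimension, and Jin et al. (2017) made the dependence polylogarithmic. We use the perturb-and-test template of the latter and the improve-or-localize principle of Jin, Netrapalli and Jordan (2018). Extracting negative curvature from gradient differences is the idea of NEON (Xu, Jin and Yang, 2018) and Neon2 (Allen-Zhu and Li, 2018). Our second algorithm adds a random shift to that idea.

**Saddle Escape by Coordinate Algorithms.** Almost-sure avoidance of strict saddles is known for cyclic orders (Lee et al., 2019) and for random orders (Chen, Li and Lu, 2021; Chen, Li and Li, 2025). Muşat and Boumal (2026) treat non-autonomous iterations. These results are asymptotic. For two alternating blocks, Lu, Hong and Wang (2018) reach gradient norm $\epsilon$ and curvature $-O(\epsilon^{1/3})$ in $\tilde O(\epsilon^{-7/3})$ iterations. Their proof uses an eigenvector of one fixed iteration matrix.

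**Asynchronous Algorithms.** Our model and descent lemma are those of Bertsekas and Tsitsiklis (1989); see also Sun, Hannah and Yin (2017). Cheung, Cole and Tao (2018) construct schedules that stall coordinate descent on convex problems. Wang, Shen and Zhao (2019) analyze saddle escape with delayed full stochastic gradients, where the mean linearized dynamics preserve the Hessian's eigenvectors. The closest work to ours is Bornstein et al. (2022).

**Time-Varying Linear Systems.** Products of positive definite matrices can be rotations (Ballantine, 1968). The rotating-frame calculation in our trap is in the style of Markus and Yamabe (1960). Proving expansion through a monotone quadratic form goes back to Lewowicz (1980) and Wojtkowski (1985). We need a finite-time version that tolerates delays and arbitrarily small eigenvalues.

## 3 Problem Formulation

**Notation.** Norms are Euclidean or spectral, and $\mathbb B_x(r)$ is the closed ball of radius $r$ about $x$. The letters $C,c$ denote positive absolute constants, and $\tilde O$ hides logarithms. We write
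$$N=\tau+1\ge2,\qquad \gamma=\sqrt{\rho\epsilon}.$$

**Problem Setting.** We minimize $f:\mathbb R^d\to\mathbb R$ from a point $x^0$.

**Assumption 1.** The gradient of $f$ is $L$-Lipschitz, its Hessian is $\rho$-Lipschitz, and $f(x^0)-\inf f\le\Delta_f$. At every point the Hessian has at most $k$ negative eigenvalues.

The last condition always holds with $k=d$. In the upper bounds we take $1\le k\le d$.

**Definition 1.** A point $x$ is an *$\epsilon$-second-order stationary point* if $\|\nabla f(x)\|\le\epsilon$ and $\lambda_{\min}(\nabla^2f(x))\ge-\gamma$.

**ACGD Setting.** The coordinates are partitioned among $W$ workers, and $\Pi_i$ is the projection onto the block of worker $i$. At iteration $j$, worker $i_j$ applies the update
$$x^{j+1}=x^j-\eta\,\Pi_{i_j}\nabla f(\hat x^j).\tag{1}$$
We call $\hat x^j$ the *read* of iteration $j$.

**Schedules and Bounded Delays.** Block $p$ of $\hat x^j$ is block $p$ of $x^{j-D_j(p)}$, where $0\le D_j(p)\le\tau$. Every worker occurs among any $N$ consecutive terms of the *update order* $(i_j)$, so $W\le N$.

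The order and the delays form the *schedule*. It is fixed before the algorithm draws any random numbers. Random schedules independent of those draws are covered by conditioning.

Our algorithms consist of consecutive *runs* of (1), each indexed from $0$. A read that would precede the start of a run uses the run's starting point.

**Definition 2.** An *$r$-perturbed trajectory* starts at $x^0=0$ and follows (1) with a vector $\xi^j$ added to the right side. These vectors are arbitrary, except that $\|\sum_{j\in I}\xi^j\|\le r$ for every interval $I$ of at most $1/(\eta\gamma)$ iterations.

## 4 Kinetic Energy: A Monotone Quantity for Descent and Escape

The kinetic energy of a run on an interval is
$$K[a,b)=\sum_{a\le j<b}\|x^{j+1}-x^j\|^2 .$$
It controls both the objective and the gradient.

**Lemma 1 (Descent).** Let $\nabla f$ be $L$-Lipschitz and $\eta\le1/(2LN)$. Every run satisfies
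$$f(x^t)\le f(x^0)-\frac{K[0,t)}{2\eta}.$$
For $t\ge N$ it also satisfies $\eta\|\nabla f(x^t)\|\le2\sqrt{K[t-N,t+N)}$.

For a linearized run, kinetic energy is a quadratic form in the initial condition. Tracking the determinant of this form gives our main tool.

**Lemma 2 (Volume Growth).** Let $H$ be symmetric with $\|H\|\le L$. Suppose it has exactly $k\ge1$ negative eigenvalues $-a_1,\dots,-a_k$, and put $\bar a=\frac1k\sum_i a_i$. Let $V$ be the span of their eigenvectors and $\Pi_-$ the orthogonal projection onto $V$.

Let $\eta\le1/(2LN)$, let $T$ be a positive multiple of $2N$, and let the matrices $E_j$ satisfy $\|E_j\|\le1/(10\eta T)$. For the run
$$z^{j+1}=z^j-\eta\Pi_{i_j}(H+E_j)\hat z^j,\qquad z^0\in V,\tag{2}$$
the linear map $\mathcal L:V\to V$ given by $z^0\mapsto\Pi_-z^T$ satisfies
$$|\det\mathcal L|\ge\left(\frac1{2\sqrt T}\exp\frac{\eta\bar aT}{384N}\right)^k .$$

**Remark.** No spectral gap is assumed. The errors $E_j$ may exceed most of the $a_i$.

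## 5 Saddle-Escaping ACGD: Overview and Complexity Results

**The Large-Gradient Routine.** LG-ACGD$(x)$ runs (1) from $x$ in consecutive windows of $2N$ iterations. It stops after the first window whose kinetic energy is at most $\eta^2\epsilon^2/4$, and returns the middle iterate of that window. By Lemma 1, this point has gradient norm at most $\epsilon$.

**Algorithm 1 (SE-ACGD).** Start from $x=x^0$.

1. Set $x\leftarrow$ LG-ACGD$(x)$.
2. Draw $\xi$ uniformly from $\mathbb B_0(r)$. Run $T$ iterations of ACGD from $x+\xi$, ending at $y$.
3. If $f(y)\le f(x)-\mathscr F$, set $x\leftarrow y$ and go to step 1. Otherwise output $x$.

This is the scheme of Bornstein et al. with different stopping tests and parameters. The parameters are listed in Appendix A. For a failure probability $\delta\in(0,1)$, put
$$\iota=\log\frac{dN\Delta_f}{\delta\eta\epsilon^2}.$$

**Theorem 3 (Main Theorem: Upper Bound).** Let Assumption 1 hold, with $\epsilon\le L^2/\rho$, $\epsilon^{3/2}\le\sqrt\rho\,\Delta_f$ and $\eta\le1/(4LN)$. On every fixed schedule, Algorithm 1 stops within
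$$O\!\left(\frac{\tau^4k^4\Delta_f}{\eta\epsilon^2}\,\iota^4\right)$$
iterations. With probability at least $1-\delta$, its output is an $\epsilon$-second-order stationary point.

**Theorem 4 (Main Theorem: Lower Bound).** There are absolute constants $C,c>0$ with the following property. Let $k\ge8$ and $\tau\ge C\log k$, and suppose that
$$\max\left\{\frac\gamma L,\ \eta\gamma,\ \frac{\rho r}\gamma,\ \frac{\epsilon^{3/2}}{\sqrt\rho\,\Delta_f}\right\}\le(k\tau)^{-C}.\tag{3}$$
Then there are a dimension $d\le3k$, a partition among $W\le C\log k$ workers, a function satisfying Assumption 1, and a fixed update order such that the following holds. For all delays bounded by $\tau$, every $r$-perturbed trajectory satisfies
$$\lambda_{\min}(\nabla^2f(x^j))<-\gamma\qquad\text{for all}\quad j\le\frac{c\,\tau^4k^4\Delta_f}{\eta\epsilon^2\log^5k}.$$

**Remark.** **(1)** For small $\epsilon$, Theorem 4 applies to Algorithm 1 (see Appendix A). It also applies to perturbations of the customary radius $O(\epsilon/L)$ placed at least $1/(\eta\gamma)$ iterations apart.

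**(2)** With $k$ constant, the factor $\tau^4$ appears in constant dimension. With $\tau=\Theta(\log k)$, the factor $d^4$ appears, up to logarithms, with logarithmically many workers.

**(3)** Bornstein et al. charge synchronous perturbed gradient descent $\tilde O(\tau L\Delta_f/\epsilon^2)$ iterations. For every $\eta=O(1/L)$, the lower bound exceeds this by a factor $\tilde\Omega(\tau^3k^4)$.

**(4)** When $k=O(1)$, Theorem 3 is polylogarithmic in $d$. The test function of Bornstein et al. has a single direction of negative curvature.

**Removing the Overhead.** Adding $\lambda I$ to the Hessian eliminates its weakest negative eigenvalues. For a random $\lambda$, the mean of those that remain is likely to be large.

**Algorithm 2 (Shifted ACGD).** Start from $x=x^0$.

1. Set $x\leftarrow$ LG-ACGD$(x)$. Each worker stores its block of $\nabla f(x)$.
2. Draw $\lambda$ uniformly from $[\gamma/4,\gamma/2]$ and $\xi$ uniformly from $\mathbb B_0(r)$. Run ACGD from $\xi$ on
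$$g(z)=f(x+z)-f(x)-\langle\nabla f(x),z\rangle+\tfrac\lambda2\|z\|^2 .$$
Stop after $T$ iterations, or at the first iterate $z$ with $\|z\|>S/2$.
3. If such a $z$ was found, move $x$ by $\pm\frac{\gamma}{8\rho}\frac z{\|z\|}$ and go to step 1. Choose the sign that makes the inner product with $\nabla f(x)$ nonpositive.
4. Otherwise repeat step 2. After $\lceil C_0\iota\rceil$ consecutive failures, output $x$.

**Theorem 5 (Random Shift).** Under the hypotheses of Theorem 3, on every fixed schedule, Algorithm 2 stops within
$$O\!\left(\frac{\tau\Delta_f}{\eta\epsilon^2}\,\iota^3\right)$$
iterations. With probability at least $1-\delta$, its output is an $\epsilon$-second-order stationary point.

**Remark.** Up to logarithms, this equals the bound that Lemma 1 gives for first-order stationarity. At $\eta=1/(4LN)$ it is still a factor $\tau$ above the synchronous bound.

## 6 Saddle-Escaping ACGD: The Escape Rate and the Trap

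**Leaving Saddle-Point Regions.** Call a run of length $T$ *stuck* at $\tilde x$ if all its iterates and reads lie in $\mathbb B_{\tilde x}(S)$, where $S=1/(10\rho\eta T)$.

**Theorem 6 (Escape at the Mean Curvature).** Let $f$ have an $L$-Lipschitz gradient and a $\rho$-Lipschitz Hessian. Let $\eta\le1/(2LN)$ and let $T$ be a positive multiple of $2N$. Suppose that $\nabla^2f(\tilde x)$ has exactly $k\ge1$ negative eigenvalues, with mean $-\bar a$. On every fixed schedule, a run started uniformly in $\mathbb B_{\tilde x}(r)$ is stuck with probability at most
$$\left(4\sqrt{dT}\,\frac Sr\,\exp\Big(-\frac{\eta\bar aT}{384N}\Big)\right)^k .$$

If $\lambda_{\min}<-\gamma$, then $\bar a\ge\gamma/k$. So $\tilde O(\tau k/(\eta\gamma))$ iterations suffice to leave the ball. The next theorem shows that this many can be needed.

**Theorem 7 (Slow Escape).** Assume the hypotheses of Theorem 4. With the same partition and update order, there is a strict-saddle function satisfying Assumption 1 with $\nabla f(0)=0$ and $\lambda_{\min}(\nabla^2f(0))\le-2\gamma$, on which every $r$-perturbed trajectory satisfies
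$$f(x^j)\ge f(0)-(k\tau)^C\gamma r^2\qquad\text{for all}\quad j\le\frac{c\,\tau k}{\eta\gamma}.$$

Here *strict-saddle* means that for each $\zeta>0$ there is $\phi>0$ with the following property. Every point farther than $\zeta$ from the local minima has $\|\nabla f\|\ge\phi$ or $\lambda_{\min}(\nabla^2f)\le-\phi$.

**Corollary 8.** Consider the algorithm of Bornstein et al. (2022), with the parameters of their Appendix A and fixed values of their inputs $\delta$ and $\mu$. For all large $k$, there is an instance satisfying their assumptions, with $d\le3k$ and a fixed schedule with $\tau=O(\log k)$, on which it outputs a point with $\lambda_{\min}\le-2\sqrt{\rho\epsilon}$ with probability one. The same holds for every smaller step size.

This contradicts Theorem 3 of that paper. The proof there treats the update of one block as a small perturbation of $I-\eta\nabla^2f$ (their Lemma 8), and it is not one.

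**Proof Sketch for the Lower Bounds.** Arrange $\Theta(k)$ unstable directions in a binary hierarchy. Level $\ell$ has about $2^\ell$ directions, each growing at rate $2^{-\ell}$. A constant number of workers per level can exchange directions between adjacent levels exactly, just by varying their speeds. The exchanges form a conveyor. Each component spends time $O(2^\ell)$ at level $\ell$, so it grows only polynomially during a round trip of duration $\Theta(k)$. This gives Theorem 7.

For Theorem 4, the function briefly makes the bottom level convex, which cancels the growth of the trip. This requires a Hessian change of size $\tilde O(\gamma/(\tau k))$ once every $\Theta(\tau k/(\eta\gamma))$ iterations. Two extra coordinates act as a clock that drives the change and locks its phase to the schedule. A gradient of size $\tilde O(\epsilon/(\tau k)^2)$ keeps the clock moving. The objective thus falls by only $\tilde O(\eta\epsilon^2/(\tau k)^4)$ per iteration, along an exponentially stable path on which the Hessian always has an eigenvalue below $-\gamma$.

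## 7 Conclusion

On fixed schedules, with constant steps $\eta\le1/(4L(\tau+1))$ and small perturbations, the worst-case second-order complexity of ACGD is $\tilde\Theta(\tau^4k^4\Delta_f/(\eta\epsilon^2))$ in the regime of Theorem 4. A randomly shifted curvature search reduces it to $\tilde O(\tau\Delta_f/(\eta\epsilon^2))$.

The lower bound is asymptotic: the exponent in (3) is large, and the schedule is designed for the function. It does not describe typical schedules. We leave open the complexity with larger perturbations, and the dependence on $k$ when the number of workers is bounded.

## References

- Z. Allen-Zhu and Y. Li. Neon2: Finding local minima via first-order oracles. NeurIPS, 2018.
- C. S. Ballantine. Products of positive definite matrices. II. *Pacific J. Math.* 24, 1968.
- D. Bertsekas and J. Tsitsiklis. *Parallel and Distributed Computation: Numerical Methods.* Prentice Hall, 1989.
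- M. Bornstein, J.-P. Liu, J. Li and F. Huang. Escaping from saddle points using asynchronous coordinate gradient descent. arXiv:2211.09908, 2022.
- Z. Chen, Y. Li and Z. Li. Randomized coordinate gradient descent almost surely escapes strict saddle points. arXiv:2508.07535, 2025.
- Z. Chen, Y. Li and J. Lu. On the global convergence of randomized coordinate gradient descent for non-convex optimization. arXiv:2101.01323, 2021.
- Y. K. Cheung, R. Cole and Y. Tao. Parallel stochastic asynchronous coordinate descent: Tight bounds on the possible parallelism. arXiv:1811.05087, 2018.
- R. Ge, F. Huang, C. Jin and Y. Yuan. Escaping from saddle points: Online stochastic gradient for tensor decomposition. COLT, 2015.
- C. Jin, R. Ge, P. Netrapalli, S. Kakade and M. Jordan. How to escape saddle points efficiently. ICML, 2017.
- C. Jin, P. Netrapalli and M. Jordan. Accelerated gradient descent escapes saddle points faster than gradient descent. COLT, 2018.
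- J. Lee, I. Panageas, G. Piliouras, M. Simchowitz, M. Jordan and B. Recht. First-order methods almost always avoid strict saddle points. *Math. Program.* 176, 2019.
- J. Lewowicz. Lyapunov functions and topological stability. *J. Differential Equations* 38, 1980.
- S. Lu, M. Hong and Z. Wang. On the sublinear convergence of randomly perturbed alternating gradient descent to second order stationary solutions. arXiv:1802.10418, 2018.
- L. Markus and H. Yamabe. Global stability criteria for differential systems. *Osaka Math. J.* 12, 1960.
- A.-A. Muşat and N. Boumal. A non-autonomous center-stable set theorem for saddle avoidance in optimization. arXiv:2603.02782, 2026.
- T. Sun, R. Hannah and W. Yin. Asynchronous coordinate descent under more realistic assumptions. NeurIPS, 2017.
- L. Wang, B. Shen and N. Zhao. Second-order convergence of asynchronous parallel stochastic gradient descent: When is the linear speedup achieved? arXiv:1910.06000, 2019.
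- M. Wojtkowski. Invariant families of cones and Lyapunov exponents. *Ergodic Theory Dynam. Systems* 5, 1985.
- Y. Xu, R. Jin and T. Yang. First-order stochastic algorithms for escaping from saddle points in almost linear time. NeurIPS, 2018.

# Appendix

## A Parameters and Inequalities

Let $C_0$ be a large absolute constant. For Algorithm 1, $T$ is the least multiple of $2N$ that is at least $C_0Nk\iota/(\eta\gamma)$. For Algorithm 2, replace $k\iota$ by $\iota^2$. In both cases,
$$S=\frac1{10\rho\eta T},\qquad r=\frac S{5T^2},\qquad \mathscr F=\frac{S^2}{16\eta T}=\frac1{1600\rho^2\eta^3T^3}.$$

The hypotheses of Theorem 3 give $\eta\gamma\le\eta L\le1/8$. Hence $\epsilon r/\mathscr F=32(\eta\gamma)^2\le1/2$ and $Lr^2\le\mathscr F$, so
$$\epsilon r+Lr^2/2\le\mathscr F.\tag{4}$$

The number $X=e^\iota$ is the product of $d$, $N$, $1/\delta$, $1/(\eta\gamma)$ and $\Delta_f\rho^2/\gamma^3$, each of which is at least $1$. Thus $X\ge16$, $T\le2C_0X^3$ and $\Delta_f/\mathscr F\le1600T^3X$. We can therefore fix $C_0$ so that
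$$\Big(1+\frac{\Delta_f}{\mathscr F}\Big)\,20\sqrt d\,T^{5/2}X^{-C_0/6144}\le\frac1X,\qquad (1+1536X)\,2^{-C_0\iota}\le\frac1X.\tag{5}$$

Algorithm 1 fits Definition 2. Returning to the middle of a window moves the iterate by at most $\sqrt N\eta\epsilon/2$, and the perturbation that follows has norm at most $r\le\eta\epsilon$. These combined jumps are at least $T\ge1/(\eta\gamma)$ iterations apart. From $x^0=0$ the trajectory is therefore $r'$-perturbed, with $\rho r'/\gamma\le N\eta\gamma$.

## B Detailed Proof of Descent and Volume Growth

Write $\Delta^j$ for step $j$ of a run. Each step is supported on one block. Consequently $x^j-\hat x^j$ is a sum of some of $\Delta^{j-\tau},\dots,\Delta^{j-1}$, and $\hat x^j-x^0$ is a sum of some of $\Delta^0,\dots,\Delta^{j-1}$. The first fact and $2ab\le a^2+b^2$ give
$$\sum_{j<t}\|x^j-\hat x^j\|\,\|\Delta^j\|\le\tau K[0,t).\tag{6}$$

**Proof of Lemma 1.** Since $\langle\nabla f(\hat x^j),\Delta^j\rangle=-\|\Delta^j\|^2/\eta$, smoothness gives
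$$f(x^{j+1})-f(x^j)\le-\Big(\frac1\eta-\frac L2\Big)\|\Delta^j\|^2+L\|x^j-\hat x^j\|\,\|\Delta^j\|.$$
Sum over $j<t$, and use (6) and $LN\le1/(2\eta)$. This proves the first claim.

For the second, let $K=K[t-N,t+N)$. For each worker $i$, choose an iteration $j_i\in[t,t+N)$ that it performs. The vector $x^t-\hat x^{j_i}$ is a signed sum of distinct steps in the window, so its norm is at most $\sqrt{2NK}$. Hence
$$\|\Pi_i\nabla f(x^t)\|\le\|\Delta^{j_i}\|/\eta+L\sqrt{2NK}.$$
Taking the Euclidean norm over the $W\le N$ workers gives $\eta\|\nabla f(x^t)\|\le(1+\sqrt2\,\eta LN)\sqrt K\le2\sqrt K$. ∎

**Proof of Lemma 2.** Let $A=-H|_V\succ0$, and let $K$ now denote the kinetic energy of (2). Define positive definite quadratic forms on $V$ by
$$Q_t(z^0)=\|z^0\|^2/T+K[0,t).$$
They are nondecreasing in $t$.

*Step 1: the endpoint controls the whole run.* Fix $t\le T$. Put $u=\Pi_-z^t$ and $\ell=\sqrt{TK[0,t)}$. Then $\sum_{j<t}\|\Delta^j\|\le\ell$. Since $z^0\in V$, we have $\|z^0\|\le\|u\|+\ell$, and so $\|\hat z^j\|\le\|u\|+2\ell$ for $j<t$.

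Repeat the first part of the preceding proof for the function $\frac12z^\top Hz$. The matrices $E_j$ add an error of at most $\sum_{j<t}\|E_j\|\|\hat z^j\|\|\Delta^j\|$. Also $(z^0)^\top Hz^0\le0$ and $-(z^t)^\top Hz^t\le u^\top Au$. Therefore
$$\frac{K[0,t)}{2\eta}\le\frac{u^\top Au}2+\frac{(\|u\|+2\ell)\ell}{10\eta T}\le\frac{u^\top Au}2+\frac{\|u\|^2}{20\eta T}+\frac{K[0,t)}{4\eta}.$$
This gives $K[0,t)\le2\eta u^\top Au+\|u\|^2/(5T)$. Since $Q_t\le2\|u\|^2/T+3K[0,t)$, we obtain
$$Q_t(z^0)\le u^\top Du,\qquad D=6\eta A+(3/T)I.\tag{7}$$
In particular, $z^0\mapsto\Pi_-z^t$ is a bijection of $V$.

*Step 2: each window increases the determinant.* Let $N\le t\le T-N$ and $Q^\pm=Q_{t\pm N}$. Every read before time $t+N$ has norm at most $\sqrt{2TQ^+}$. Repeating the second part of the preceding proof, with the extra terms $E_j\hat z^j$, gives
$$\eta\|Au\|\le\eta\|Hz^t\|\le2\sqrt{Q^+-Q^-}+\tfrac1{10}\sqrt{2NQ^+/T}.$$
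Square this, and write the forms as matrices in the coordinate $u=\Pi_-z^t$. The result is
$$Q^-+\frac{\eta^2A^2}8\preceq\Big(1+\frac N{200T}\Big)Q^+.$$
By (7), $Q^-\preceq Q_t\preceq D$. Thus
$$\frac{\det(Q^-+\eta^2A^2/8)}{\det Q^-}=\det\Big(I+\frac{\eta^2}8A(Q^-)^{-1}A\Big)\ge\prod_{i=1}^k(1+b_i),$$
where
$$b_i=\frac{\eta^2a_i^2}{8(6\eta a_i+3/T)}\ge\frac{\eta a_i}{48}-\frac1{96T}.$$
Since $0\le b_i\le1$, we have $\log(1+b_i)\ge b_i/2$. It follows that
$$\log\frac{\det Q^+}{\det Q^-}\ge k\Big(\frac{\eta\bar a}{96}-\frac N{100T}\Big).$$
The ratio on the left does not depend on the coordinates used on $V$.

*Step 3: summation.* Sum over the $T/(2N)$ windows. In the coordinate $z^0$ we have $Q_0=I/T$, so
$$\det Q_T\ge T^{-k}\exp\Big(\frac{k\eta\bar aT}{192N}-\frac k{200}\Big).$$
On the other hand, (7) and $\|D\|\le3$ give $\det Q_T\le3^k(\det\mathcal L)^2$. Since $3e^{1/200}\le4$, the lemma follows. ∎

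## C Detailed Proof of the Upper Bounds

### C.1 Proof of Theorem 6

Let $H=\nabla^2f(\tilde x)$, with $V$ and $\Pi_-$ as in Lemma 2. Let $J$ be the lower bound on $|\det\mathcal L|$ in that lemma.

Fix $u'\in V^\perp$. For $u\in V$, consider the run from $\tilde x+u+u'$ and put $F(u)=\Pi_-(x^T-\tilde x)$. The schedule is fixed, so $F$ is continuously differentiable. Let $U\subset V$ be the compact set of those $u$ for which the run is stuck.

The difference of two runs from $U$ obeys (2), where $H+E_j$ is the average of $\nabla^2f$ on the segment between their reads. Here $\|E_j\|\le\rho S=1/(10\eta T)$. Lemma 2 shows that $F$ is injective on $U$.

The derivative of a run from $U$ also obeys (2), with $H+E_j=\nabla^2f(\hat x^j)$. Hence $|\det DF|\ge J$ on $U$.

Let $\kappa_j$ be the volume of the unit ball in $\mathbb R^j$. The set $F(U)$ lies in a ball of radius $S$, so a change of variables gives $\operatorname{vol}(U)\le\kappa_kS^k/J$. Integrating over $\|u'\|\le r$ gives
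$$\Pr(\text{stuck})\le\frac{\kappa_k\kappa_{d-k}}{\kappa_d}\,\frac{(S/r)^k}J .$$
The bounds $\kappa_k\le2^k$ and $\kappa_{j-1}/\kappa_j\le\sqrt j$ finish the proof. ∎

### C.2 Proof of Theorem 3

*Running time.* By Lemma 1, a call of LG-ACGD that uses $b$ windows lowers $f$ by at least $(b-1)\eta\epsilon^2/8$. Each accepted perturbation lowers $f$ by at least $\mathscr F$, so there are at most $1+\Delta_f/\mathscr F$ passes through the loop. The number of iterations is at most
$$\frac{16N\Delta_f}{\eta\epsilon^2}+\Big(1+\frac{\Delta_f}{\mathscr F}\Big)(T+2N).$$
We have $\mathscr F\le\Delta_f$, $T/\mathscr F=1600(\eta\gamma T)^4/(\eta\epsilon^2)$ and $\eta\gamma T\le2C_0Nk\iota$. This gives the stated bound.

*Correctness.* Condition on the past at the start of step 2. Then $\|\nabla f(x)\|\le\epsilon$. Suppose that $\lambda_{\min}(\nabla^2f(x))<-\gamma$, so that $\bar a\ge\gamma/k$. By Theorem 6 and (5), the run is stuck with probability at most $\delta/(1+\Delta_f/\mathscr F)$.

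If the run is not stuck, some iterate or read is at distance at least $S-r\ge S/2$ from its start. Then $K[0,T)\ge S^2/(4T)$. Lemma 1 and (4) give
$$f(y)\le f(x+\xi)-2\mathscr F\le f(x)-\mathscr F,$$
so $x$ is not output. A union bound over the passes completes the proof. ∎

### C.3 Proof of Theorem 5

Let $H=\nabla^2f(x)$ in step 2. The function $g$ has a $2L$-Lipschitz gradient and a $\rho$-Lipschitz Hessian, so Lemma 1 and Theorem 6 apply to it. Moreover $g(0)=0$, $\nabla g(0)=0$ and $\nabla^2g(0)=H+\lambda I$.

A read of norm at most $S$ produces a step of norm at most $2\eta LS\le S/(2N)$. By induction, all reads have norm at most $S$ for as long as the iterates have norm at most $S/2$. A failed trial is therefore stuck at $0$, and a successful trial ends with $S/2<\|z\|\le S$.

*A successful trial makes progress.* Lemma 1 gives $g(z)\le g(\xi)\le Lr^2$. For $e=z/\|z\|$, Taylor's theorem then gives
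$$e^\top He\le-\lambda+\frac{\rho S}3+\frac{8Lr^2}{S^2}\le-\frac\gamma4+\frac\gamma{30}+\frac\gamma{25}\le-\frac\gamma8,$$
where we used $T\ge1/(\eta\gamma)\ge8L/\gamma$. The move of length $t=\gamma/(8\rho)$ thus lowers $f$ by at least
$$\frac{\gamma t^2}{16}-\frac{\rho t^3}6=\frac{\gamma^3}{1536\rho^2}.$$

*At a saddle, a trial succeeds with probability at least $1/2$.* Let $-a_i$ be the negative eigenvalues of $H$, and suppose that $a_1=\max_ia_i>\gamma$. Put $\Sigma(\lambda)=\sum_i(a_i-\lambda)_+$. Except at finitely many $\lambda$, the number of negative eigenvalues of $H+\lambda I$ is $-\Sigma'(\lambda)$. Their mean magnitude is therefore $\bar a(\lambda)=-\Sigma(\lambda)/\Sigma'(\lambda)$. Consequently
$$\mathbb E\,\frac1{\bar a(\lambda)}=\frac4\gamma\log\frac{\Sigma(\gamma/4)}{\Sigma(\gamma/2)}\le\frac4\gamma\log\frac{d(a_1-\gamma/4)}{a_1-\gamma/2}\le\frac4\gamma\log\frac{3d}2\le\frac{4\iota}\gamma.$$
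By Markov's inequality, $\bar a(\lambda)\ge\gamma/(16\iota)$ with probability at least $3/4$. For such $\lambda$, Theorem 6 and (5) bound the probability of failure by $1/16$.

*Conclusion.* There are at most $1+1536\Delta_f\rho^2/\gamma^3\le1+1536X$ passes. By (5), a wrong point is output with probability at most $\delta$. Each pass costs $O(\iota T)$ iterations, including the $W$ block gradients stored in step 1. LG-ACGD adds $O(N\Delta_f/(\eta\epsilon^2))$ in total. Since $T=O(N\iota^2/(\eta\gamma))$ and $\rho^2/\gamma^4=\epsilon^{-2}$, the bound follows. ∎

## D Detailed Proof of the Lower Bounds

We first construct a continuous system $\dot Y=-M(t)\nabla\varphi(Y)$ and bound its linearization. We then show that ACGD follows it.

### D.1 The Conveyor

Let $n=2^m$ be the largest power of two with $4n\le k$, so $m\ge1$. For $0\le\ell\le m$, a *slot of level $\ell$* is a binary word of length $\ell+1$. There are $4n-2$ slots. The state is $Y=(y,s,q)\in\mathbb R^{4n}$, where $y$ has one coordinate per slot and $(s,q)$ is the clock.

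Level $\ell$ divides time into periods of length $P_\ell=30\pi\cdot2^\ell$. Put $o_\ell(t)=\lfloor t/P_\ell\rfloor\bmod2$. A slot of level $\ell$ is *descending* at time $t$ if its first letter is $o_\ell(t)$, and *ascending* otherwise.

For $\ell<m$, each descending slot $w$ of level $\ell$ is *paired* with the ascending slot of level $\ell+1$ obtained by prefixing the letter $1-o_{\ell+1}(t)$ to $w$. Pairs are disjoint, and this pair lasts for one period of level $\ell$. During a period of level $\ell+1$, each ascending slot of that level is paired exactly once.

Let
$$Z=\begin{pmatrix}1&0\\0&-1\end{pmatrix},\qquad J=\begin{pmatrix}0&-1\\1&0\end{pmatrix},\qquad p(u)=2+\sin2\pi u.$$
The matrix $M(t)$ is block diagonal, with the following blocks.

- An unpaired slot of level $\ell$ has the entry $2^{-\ell}$.
- A pair joining levels $\ell$ and $\ell+1$ has the block $2^{-\ell}\big(I+\frac1{20}e^{\theta J}Ze^{-\theta J}\big)$. Here $\theta=5\pi\sigma/2$, and $\sigma$ is the fractional part of $t/P_\ell$.
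- The clock has the block $\operatorname{diag}(1,p(t/P_m))/P_m$.

Let $e_w$ be the unit vector of slot $w$. In particular, $e_0$ belongs to the level-zero word $0$.

**Lemma 9 (Worker Speeds).** Let $W_0=12m+4$. There are constant positive semidefinite matrices $M_1,\dots,M_{W_0}$, whose ranks sum to at most $12n-2$, and piecewise continuous functions $p_i$ with values in $[1,4]$, such that
$$M(t)=M_0+\sum_{i=1}^{W_0}p_i(t)M_i,\qquad M_0=\tfrac1{20}e_0e_0^\top .$$

*Proof.* Call $(w,w')$ a link if the slot $w'$ is $w$ with one letter prefixed. Its type consists of the level $\ell$ of $w$ and the first two letters of $w'$. There are $4m$ types and $4n-4$ links. At any time, either all links of a type are pairs or none is.

For each type, take the two matrices
$$2^{-\ell}\sum_{(w,w')}(e_w\pm e_{w'})(e_w\pm e_{w'})^\top$$
with weights $(2\pm\varsigma)/40$. Here $\varsigma=\sin2\theta$ while these links are pairs, and $\varsigma=0$ otherwise. These terms produce all off-diagonal entries of $M(t)$. Together with $M_0$, they contribute at most $0.4\cdot2^{-\ell}$ to a diagonal entry of level $\ell$.

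The remainder of that entry lies in $2^{-\ell}[0.55,2.1]$. It depends on the slot only through its level and its first two letters (its only letter, at level zero). The coordinate projections onto these $4m+2$ classes supply the remainder. Two rank-one matrices supply the clock.

Each weight varies by a factor of at most four, so rescaling the matrices gives $p_i\in[1,4]$. The ranks sum to at most $(8n-8)+(4n-2)+2$. ∎

### D.2 The Function and Its Stable Path

Fix a smooth $\chi:\mathbb R\to[0,1]$ that equals $1$ on $[-1,1]$ and $0$ outside $[-2,2]$. Fix a smooth $2$-periodic function $\nu\ge0$ that vanishes on $[1,2]$ and has $\int_0^1\nu=1$. Put
$$b(s)=1+\cos2\pi s,\qquad v=-pb,\qquad q_0(s)=\int_0^sv,\qquad \omega=q-q_0(s).$$
For parameters $R\ge1$ and $s_*>0$, and a large absolute constant $c_0$, define
$$\psi(s,q)=-\int_0^s\big(1+p(u)b(u)^2\big)\,\chi\big((u-s_*)_+\big)\,du+\chi(\omega)\Big(b(s)\,\omega+\frac{c_0}2\omega^2\Big),$$
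$$\varphi_0=R^2\sum_w\Big(\cos\frac{y_w}R-1\Big),$$
$$\varphi_1=\psi(s,q)+\frac{3m+3}2\sum_{i=0}^1\nu(s-i)\,\|y^{(i)}\|^2\chi\big(\|y^{(i)}\|^2\big).$$
Here $y^{(i)}$ collects the level-$m$ slots whose first letter is $i$.

The functions $p,b,v,\nu$ are periodic and $\chi$ has compact support. So the second and third derivatives of $\varphi_1$ have norm at most $Cm$, and $\varphi_1\ge-13s_*-C$. Also $\|\nabla^2\varphi_0\|\le1$, $\|\nabla^3\varphi_0\|\le1/R$ and $\varphi_0\ge-8nR^2$.

We use two systems, each on a time interval $[0,t_*]$.

- **Moving:** $\varphi=\varphi_0+\varphi_1$, with $Y^*(t)=(0,\,t/P_m,\,q_0(t/P_m))$ and $t_*=s_*P_m$.
- **Static:** $\varphi=\varphi_0$, with $Y^*=0$ and $t_*=P_m$.

**Lemma 10 (Stability).** In both systems, $Y^*$ solves $\dot Y=-M(t)\nabla\varphi(Y)$. The propagator of the linearization along $Y^*$ satisfies
$$\|\Phi(t,t')\|\le Cn^Ce^{-c(t-t')/n}\qquad(0\le t'\le t\le t_*).\tag{8}$$

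*Proof.* At $y=0$, the gradient in $y$ and the mixed derivatives between $y$ and the clock vanish. We may therefore treat the slots and the clock separately. Consider first the moving system.

*One exchange.* On a pair, the linearized equation is $\dot y=My$. Substitute $y=e^{P_0\sigma}e^{\theta J}\tilde y$. Then
$$\frac{d\tilde y}{d\sigma}=\Omega\tilde y,\qquad\Omega=\frac\pi2(3Z-5J).$$
Since $ZJ=-JZ$, we have $\Omega^2=-4\pi^2I$. Hence
$$e^{\sigma\Omega}=\cos(2\pi\sigma)I+\frac{\sin(2\pi\sigma)}{2\pi}\Omega,\qquad\|e^{\pm\sigma\Omega}\|\le3,\qquad e^\Omega=I.$$
The propagator over the whole period is $e^{P_0}J$. Up to sign, it exchanges the two coordinates and multiplies both by $e^{P_0}$.

Place one token in each slot, and exchange the tokens of a pair at the end of its period. Give each token a growth rate:

- In a pair joining levels $\ell$ and $\ell+1$, the rate is $2^{-\ell}$.
- In a descending slot of level $m$ with first letter $i$, it is $2^{-m}\big(1-(3m+3)\nu(t/P_m-i)\big)$.
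- In any other unpaired slot of level $\ell$, it is $2^{-\ell}$.

The exchange calculation shows that every solution has the form $y(t)=U(t)\mathbf a(t)$. Here $\mathbf a$ has one entry per token, growing at that token's rate. The matrix $U(t)$ is a signed permutation followed by the blocks $e^{\theta J}e^{\sigma\Omega}$ of the current pairs. Thus $\|U^{\pm1}\|\le3$, and it suffices to bound each token's *gain*, the integral of its rate.

*One round trip.* Suppose a token is at level $\ell\ge1$ when its slot starts to ascend. It waits for time $0$ or $P_{\ell-1}$, and is then exchanged. It reaches level $\ell-1$ just as its new slot starts to ascend. This takes time at most $P_\ell$ and has gain at most $3P_0/2$.

At level zero, the token waits for one period, with gain $P_0$, and its slot then starts to descend. From the start of a descending period at level $\ell-1$, the token is exchanged to level $\ell$ and waits until its new slot starts to descend. Again the time is at most $P_\ell$ and the gain is at most $3P_0/2$.

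A trip from level $m$ to level zero and back therefore takes time at most $4P_m$ and has gain at most $(3m+1)P_0$. The token then spends one descending period at level $m$, with gain $-(3m+2)P_0$, and begins a new trip. Every token is always at some stage of this cycle.

A full cycle lasts at most $5P_m$ and has gain at most $-P_0$. Any part of a cycle has gain at most $(3m+2)P_0$. The gain over $[t',t]$ is thus at most
$$(6m+6)P_0-\frac{t-t'}{5n}.$$
This proves (8) for the slots.

*The clock.* Use the time $u=t/P_m$. Near the path,
$$\partial_q\psi=b+c_0\omega,\qquad\partial_s\psi=-1+(b'-c_0v)\omega.$$
With $b,b',v$ evaluated at $s$, the equations become
$$\dot s=1+(c_0v-b')\omega,\qquad\dot\omega=(p(s)-p(u))\,b-\big(c_0(p(u)+v^2)-vb'\big)\omega.$$
So $s=u$, $\omega=0$ is a solution. With $\tilde s=s-u$, the linearization is
$$\dot{\tilde s}=(c_0v-b')\omega,\qquad\dot\omega=p'b\,\tilde s-\big(c_0(p+v^2)-vb'\big)\omega.$$
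Set $\zeta=\tilde s+v\omega/(p+v^2)$. The terms containing $c_0$ cancel in $\dot\zeta$, and we get
$$\dot\zeta=-\varkappa\zeta+O(1)\,\omega,\qquad\dot\omega=O(1)\,\zeta-\big(c_0(p+v^2)+O(1)\big)\omega,\qquad\varkappa=\frac{p'b^2}{1+pb^2}.$$
The $O(1)$ coefficients do not depend on $c_0$.

The mean $\bar\varkappa$ of $\varkappa$ over a period is positive. To see this, compare $u\in(-1/4,1/4)$ with $1/2-u$. The values of $p$ agree, the values of $p'$ are opposite, and $b$ is larger where $p'>0$.

The function $I(u)=\int_0^u(\varkappa-\bar\varkappa)$ is bounded. For $\tilde\zeta=e^{I}\zeta$ and $\mathcal V=\tilde\zeta^2+\omega^2$, we obtain
$$\dot{\mathcal V}\le-2\bar\varkappa\tilde\zeta^2+C|\tilde\zeta||\omega|-(2c_0-C)\omega^2\le-\bar\varkappa\mathcal V$$
once $c_0$ is large. The changes of variables and their inverses are bounded. This proves (8) for the clock.

*The static system.* The clock's propagator is the identity. An interval of length at most $P_m$ meets at most two cycles of any token, so the gain without damping is at most $(6m+4)P_0$. Since $(t-t')/n\le30\pi$, (8) follows. ∎

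### D.3 Realization by ACGD

Let $N'=\lfloor N/2\rfloor$ and $\Lambda=N'/(8W_0)$. The hypothesis $\tau\ge C\log k$ ensures that $\Lambda\ge1$. Worker $0$ is slow, with $\Lambda_0=1$. Workers $1,\dots,W_0$ are fast, with $\Lambda_i=\Lambda$. One further worker is idle: it owns a single coordinate on which $f$ will not depend.

For a small absolute constant $c_1$, set
$$R=(\Lambda n)^{3/2},\qquad\beta=\frac{c_1\rho R}{m\gamma},\qquad\alpha=\frac{40\gamma}{\beta^2},\qquad s_*=\frac{\Delta_f}{26\alpha},\qquad h=40\eta\gamma.$$
Factor $M_i=G_iG_i^\top$, where $G_i$ has $\operatorname{rank}M_i$ columns. Worker $i$ owns a block $x_i$ of that dimension. Define
$$Bx=\beta\sum_{i=0}^{W_0}\Lambda_i^{-1/2}G_ix_i,\qquad f(x)=\alpha\,\varphi(Bx).$$
Then $d\le12n\le3k$ and $W=12m+6$.

**Verification of Assumption 1.** The Hessian has rank at most $4n\le k$. Since $\sum_iM_i\preceq M(t)$, we have $\|B\|^2\le2\beta^2$.

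The function $\varphi_1$ involves only level $m$ and the clock. On those coordinates $M_0$ vanishes, and the principal submatrix of $M(t)$ has norm at most $3/n$. The corresponding rows of $B$ thus form a matrix of squared norm at most $3\beta^2/(\Lambda n)$. By (3) and the choice of $c_1$,
$$\|\nabla^2f\|\le C\gamma\le L,\qquad\|\nabla^3f\|\le C\alpha\beta^3m/R\le\rho.$$
Finally, (3) gives
$$f(0)-\inf f\le\alpha(8nR^2+13s_*+C)\le Cnm^2\gamma^3/\rho^2+\Delta_f/2\le\Delta_f.$$

The second derivative of $f$ in the slow worker's coordinate is $-2\gamma\cos(y_0/R)$, where $y_0=e_0^\top Bx$. Hence
$$|y_0|\le1\quad\Longrightarrow\quad\lambda_{\min}(\nabla^2f(x))\le-2\gamma\cos1<-\gamma.\tag{9}$$

**The update order.** Divide the iterations into rounds of length $N'$, and assign iteration $j$ the time $t_j=jh/N'$. In round $a=0,1,\dots$, fast worker $i$ occurs
$$\lfloor S_i(a+1)\rfloor-\lfloor S_i(a)\rfloor\ \text{ times},\qquad S_i(a)=\frac\Lambda h\int_0^{ah}p_i.$$
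This count lies in $[1,5\Lambda]$, so the fast workers use at most $5N'/8$ positions. The slow worker occurs once, and the idle worker fills the rest. Fix any order within each round.

Any $N$ consecutive iterations contain a full round, so the order is admissible. In particular, delays are at most $\tau$ if each worker reads the iterate just after its own previous update, as in the protocol of Bornstein et al.

Put $Y^j=Bx^j$ and $\hat Y^j=B\hat x^j$. With $M_i=0$ and $\Lambda_i=1$ for the idle worker,
$$Y^{j+1}=Y^j-\frac h{\Lambda_{i_j}}M_{i_j}\nabla\varphi(\hat Y^j)+B\xi^j.\tag{10}$$

Write $a\lesssim b$ if $a\le(k\tau)^{C'}b$, where the absolute constant $C'$ does not depend on the constant in (3). On any time interval $I$, the number of updates of worker $i\le W_0$ differs from $(\Lambda_i/h)\int_Ip_i$ by $O(N)$, where $p_0=1$. Therefore
$$\Big\|\sum_{t_j\in I}\frac h{\Lambda_{i_j}}M_{i_j}-\int_IM\Big\|\lesssim h.\tag{11}$$

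**Lemma 11 (Tracking).** Let $g_*=\sup_{t\le t_*}\|\nabla\varphi(Y^*(t))\|$. This is at most $3$ in the moving system and is $0$ in the static one. If the constant in (3) is large enough, every $r$-perturbed trajectory satisfies
$$\|Y^j-Y^*(t_j)\|\lesssim g_*\sqrt h+\beta r\qquad\text{whenever }t_j\le t_*.$$

*Proof.* Put $\vartheta=(k\tau)^{C_2}(g_*\sqrt h+\beta r)$, with $C_2$ chosen below. We have $\beta r\lesssim\rho r/\gamma$. So a large constant in (3) makes $h$ and $\vartheta$ smaller than any prescribed power of $1/(k\tau)$.

We prove by induction that the error is at most $\vartheta$. It is zero at $j=0$. Suppose the bound holds for all $j<j_*$, where $t_{j_*}\le t_*$. Let $Y(t)=Y^j$ on $[t_j,t_{j+1})$ and $e(t)=Y(t)-Y^*(t)$. Then $\|e(t)\|\le3\vartheta$ for $t<t_{j_*}$.

*Reads.* Let $G=\max_{j<j_*}\|\nabla\varphi(\hat Y^j)\|$. A time interval of length at most $2$ is covered by $O(N)$ of the intervals in Definition 2. So for $j'\le j\le j_*$ with $t_j-t_{j'}\le2$,
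$$\beta\|x^j-x^{j'}\|\lesssim(t_j-t_{j'})G+\beta r.\tag{12}$$
Applying this to each block of a read gives $\|\hat Y^j-Y^j\|\lesssim hG+\beta r$. Since $\nabla\varphi$ is $Cm$-Lipschitz, it follows that $G\lesssim g_*+\vartheta+hG$. As $h$ is small, $G\lesssim g_*+\vartheta$.

*Averaging.* Let $t'$ be one of the times $t_j$, and let $t'\le t\le\min(t'+2,t_{j_*})$. Cut $[t',t]$ into $O(h^{-1/2})$ intervals of length at most $\sqrt h$. By (12), on each of them all iterates and reads are within distance $\lesssim\sqrt h(g_*+\vartheta)+\beta r$ of one another.

Freeze the gradient on such an interval and apply (11). The gradient steps in (10) then sum to $-\int M\nabla\varphi(Y)$, with error $\lesssim h(g_*+\vartheta)+\sqrt h\,\beta r$.

Sum over the intervals and add the perturbations, whose total is $\lesssim\beta r$. Subtract the equation for $Y^*$ and expand $\nabla\varphi$ about $Y^*$. This gives
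$$e(t)=e(t')-\int_{t'}^tM\,\nabla^2\varphi(Y^*)\,e\;du+\mathcal R(t),$$
where
$$\|\mathcal R(t)\|\lesssim\mathcal E:=\sqrt h(g_*+\vartheta)+\beta r+\vartheta^2 .$$

*Propagation.* The function $e-\mathcal R$ is absolutely continuous. It solves the linearized equation with a forcing term of norm $\lesssim\mathcal E$. By (8),
$$\|e(t)-\Phi(t,t')e(t')\|\lesssim\mathcal E.$$
Partition $[0,t_{j_*}]$ at some of the times $t_j$ into intervals with lengths in $[1,2]$, except that the last may be shorter. Propagating the error from each interval with (8) gives
$$\|e(t_{j_*})\|\lesssim\mathcal E\sum_{i\ge0}e^{-ci/n}\lesssim\mathcal E.$$
Thus $\|e(t_{j_*})\|\le(k\tau)^{C_3}\mathcal E$, where $C_3$ does not depend on $C_2$.

Take $C_2=C_3+1$. Then take the constant in (3) so large that $(k\tau)^{C_3}(\sqrt h+\vartheta)\le1/2$. We obtain $\|e(t_{j_*})\|\le\vartheta$, which closes the induction. ∎

### D.4 Proofs of Theorem 4, Theorem 7 and Corollary 8

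**Proof of Theorem 4.** Use the moving system. By Lemma 11 and (3), $|y_0|\le1$ at every iteration with $t_j\le s_*P_m$. By (9), the Hessian has an eigenvalue below $-\gamma$ for all $j$ up to
$$\frac{N's_*P_m}h\ \ge\ c\,\frac{Nn\Delta_f}{\eta\gamma}\cdot\frac{\rho^2\Lambda^3n^3}{m^2\gamma^3}.$$
Now substitute $\Lambda\ge cN/m$, $n>k/8$, $m\le\log_2k$ and $\rho^2/\gamma^4=\epsilon^{-2}$. ∎

**Proof of Theorem 7.** Use the static system. Then $f(0)=0$ and $\nabla f(0)=0$, and the slow worker's coordinate has curvature $-2\gamma$ at the origin. For $j\le N'P_m/h$, Lemma 11 gives
$$-f(x^j)\le\frac\alpha2\|Y^j\|^2\lesssim\alpha\beta^2r^2=40\gamma r^2 .$$
This range contains all $j\le c\tau k/(\eta\gamma)$. Enlarging $C$ if necessary gives the stated inequality.

The function $\varphi_0$ is periodic in $y$, and all its critical points in $y$ are nondegenerate. By compactness it is strict-saddle. The linear map $x\mapsto y$ is onto, because $\sum_iM_i\succeq M(t)/4\succ0$. So $f$ is strict-saddle as well. ∎

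**Proof of Corollary 8.** Let $C$ be the constant of Theorems 4 and 7. Take
$$L=\rho=\Delta_f=1,\qquad\tau=\lceil C\log k\rceil,\qquad\epsilon=(k\tau)^{-4C},\qquad r=\eta\epsilon.$$
Then $\gamma=(k\tau)^{-2C}$, and (3) holds for every $\eta\le1$.

With these inputs, the algorithm of Bornstein et al. uses a perturbation of radius at most $r$ and a threshold $\mathscr F\ge\frac38r^2$. Its perturbed run lasts $O(\log k)/(\eta\gamma)$ iterations, which is within the range of Theorem 7 for large $k$.

Start it at the origin of the function in Theorem 7. The large-gradient phase does not move, so the algorithm perturbs. Its Hamiltonian is zero before the perturbation and is never smaller than $f$. By Theorem 7, the Hamiltonian falls by at most
$$(k\tau)^C\gamma r^2=(k\tau)^{-C}r^2<\mathscr F$$
for every value of the perturbation. The algorithm therefore stops and outputs the origin, where $\lambda_{\min}\le-2\gamma$. ∎
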